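# An Exact Identifiability Threshold for Infinite Multiview Models with a Gaussian View

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite multiview models can represent a very large class of densities, and they can be estimated quickly when their weights decay and their marginals are not too rough. The representation is not unique, however, so the latent components need not be recoverable. This work determines exactly how much decay restores uniqueness for Gaussian components with bounded means and arbitrary covariances. If $W_k$ bounds the total weight after the first $k$ components, the resulting class is identifiable if and only if $\sum_k k^{-3/2}\log(1/W_k)=\infty$. The criterion does not depend on the dimension. It also holds for multiview models in which one view has distinct Gaussian marginals with bounded means and all other views are nonparametric. When $W_k=e^{-k^\gamma}$ and the $i$th mean may have size $i^\beta$, the critical exponent is shown to be $\gamma=\frac12+\min(\beta,\frac12)$.

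## 1 Introduction

Vandermeulen (2023) proved that every almost everywhere continuous probability density function (pdf) is an *infinite multiview model*,

$$p(x_1,\ldots,x_d)=\sum_{i=1}^\infty w_i\prod_{j=1}^d p_{i,j}(x_j),\tag{1}$$

with Lipschitz marginals $p_{i,j}$. The weights and Lipschitz constants form the *non-negative Lipschitz spectrum* (NL-spectrum). That work bounds the error of estimating $p$ using the Lipschitz constants and a tail bound

$$\sum_{i>k}w_i\le W_k\quad\text{for all }k.\tag{2}$$

It also points out a weakness, which is that one pdf has many decompositions. This matters because multiview models are usually fitted in order to learn their components. It is therefore natural to ask whether (2), which makes the density learnable, can also make the components learnable.

Some restriction on the marginals is needed, since a marginal can be split into two others. The classical restriction is Gaussianity. Finite Gaussian mixtures are identifiable (Teicher, 1963), but general mixtures over both mean and variance are not (Teicher, 1960). Condition (2) interpolates between these cases.

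This work locates the transition. For Gaussian components with bounded means, (2) guarantees identifiability if and only if

$$\sum_{k=1}^\infty\frac{\log(1/W_k)}{k^{3/2}}=\infty.\tag{3}$$

Tails of order $e^{-\sqrt k/\log k}$ are thus sufficient, and tails of order $e^{-\sqrt k/\log^2k}$ are not. No separation between components is assumed, and their parameters may be dense in an open set. Under (3), a single view with distinct Gaussian marginals and bounded means identifies all of (1). The bound on the means cannot be dropped: without it the critical decay is $e^{-k^\gamma}$ with $\gamma=1$ instead of $\gamma=1/2$.

### 1.1 Related Work

Rates for estimating a multiview density are given by Vandermeulen and Ledent (2021), Vandermeulen (2023), and Chhor et al. (2024). Component recovery has mostly been studied for finitely many components, using linear independence or grouped samples (Allman et al., 2009; Song et al., 2014; Vandermeulen and Scott, 2019).

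Infinite Gaussian mixtures with a known common covariance are identifiable by deconvolution; see Nguyen et al. (2026) for recent rates. Le et al. (2026) use the heat equation to explain why identifiability fails when variances vary. The closest work in subject is Nguyen and Nguyen (2026), on the identifiability of infinite location-scale Gaussian mixtures. Only an excerpt of that preprint was available for comparison, so no priority is claimed here for particular sufficient conditions such as exponential decay. The contributions of this work are the necessary and sufficient condition (3) and the critical exponents for unbounded means.

Condition (3) has an analogue in complex analysis. Sibilev (1995) showed that series $\sum_k c_k/(z-z_k)$ with bounded poles and $c_k=O(\varepsilon_k)$, for decreasing $\varepsilon_k$, are determined by their values near infinity exactly when $\sum_k k^{-2}\log(1/\varepsilon_k)=\infty$.

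The proofs borrow three ideas. Counting sign changes of Gaussian mixtures along the heat flow appears in Kalai et al. (2010) and Moitra and Valiant (2010). Enlarging a set through repeated Remez-type inequalities is a method from quasianalyticity (Borichev et al., 2004). Discretizing a mixing measure by matching moments is used by Ghosal and van der Vaart (2001).

## 2 Results

All statements in this section are proven in Section 3. Notation is collected in Appendix A, and the classical facts used are in Appendix B.

The Gaussian pdf with parameter $\theta=(\mu,\Sigma)$, where $\Sigma$ is positive definite, is denoted $\varphi_\theta$. A discrete probability measure $G=\sum_i w_i\delta_{\theta_i}$ on parameters is called a *mixing measure*, and $p_G\triangleq\sum_i w_i\varphi_{\theta_i}$. A set of mixing measures is *identifiable* if $G\mapsto p_G$ is injective on it. The product $f\times g$ is the function $(x,y)\mapsto f(x)g(y)$. Throughout, $W=(W_k)_{k=1}^\infty$ is a non-increasing sequence in $[0,1]$ with limit zero, and $\log(1/0)=\infty$.

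### 2.1 The Identifiability Threshold

The following is a Gaussian counterpart of the NL-classes of Vandermeulen (2023).

**Definition 1** Let $R=(R_i)_{i=1}^\infty$ be a non-decreasing sequence in $(0,\infty]$. The *Gaussian tail class* $\mathfrak G_d(W,R)$ consists of all mixing measures $\sum_{i=1}^\infty w_i\delta_{(\mu_i,\Sigma_i)}$ for Gaussians on $\mathbb R^d$ that satisfy (2) and $\|\mu_i\|\le R_i$ for all $i$. A number $R$ stands for the constant sequence.

When the $\Sigma_i$ are diagonal, $p_G$ is an infinite multiview model. Its Lipschitz constants are inversely proportional to its variances, and Definition 1 does not constrain them.

**Theorem 2** Let $d\in\mathbb N$ and $0<R<\infty$. The class $\mathfrak G_d(W,R)$ is identifiable if and only if (3) holds. If (3) fails, the class contains two distinct mixing measures with the same pdf, with diagonal covariances, and with all parameters in any prescribed neighborhood of $(0,\mathrm{Id})$.

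No regularity of $W$ beyond monotonicity is needed. The polynomial tails that give dimension-independent density estimation rates in Vandermeulen (2023) all fail (3). In the other direction, the mixing measures with bounded means and tails $O(e^{-c\sqrt k})$ for some $c>0$ form a single identifiable set, because any two of them lie in a common class satisfying (3).

For a multiview model, Gaussianity is needed in only one view.

**Theorem 3** Let $d\ge2$ and let $W$ satisfy (3). Up to order and terms of weight zero, a pdf on $\mathbb R^d$ has at most one representation

$$p=\sum_{i=1}^\infty w_i\,\varphi_{\theta_i}\times p_{i,2}\times\cdots\times p_{i,d}$$

in which (2) holds, the $\varphi_{\theta_i}$ are distinct univariate Gaussians with bounded means, and the $p_{i,j}$ are arbitrary pdfs. This is false for every $W$ that fails (3).

### 2.2 Unbounded Means and Estimation

Growth of the means can be offset by faster decay of the weights, and the cost stops increasing at $\beta=1/2$.

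**Theorem 4** Let $d\in\mathbb N$, $W_k=e^{-k^\gamma}$ with $\gamma>0$, and $R_i=i^\beta$ with $0\le\beta\le\infty$, where $\beta=\infty$ means that the means are unrestricted. The class $\mathfrak G_d(W,R)$ is identifiable if $\gamma>\frac12+\min(\beta,\frac12)$ and is not identifiable if $\gamma<\frac12+\min(\beta,\frac12)$.

Equality is covered by Theorem 2 when $\beta=0$ and is left open otherwise.

On compact parameter sets, (3) also decides whether learning the components has finite sample complexity. Let $d_{\mathrm W}$ denote the 1-Wasserstein distance.

**Corollary 5** Let $K$ be a compact set of Gaussian parameters containing every parameter with diagonal covariance in some neighborhood of $(0,\mathrm{Id})$. Let $\mathfrak G$ be the set of mixing measures on $K$ satisfying (2). Then

$$\inf_{\hat G_n}\sup_{G\in\mathfrak G}\mathbb E\,d_{\mathrm W}(\hat G_n,G)\to0$$

if and only if (3) holds, where $\hat G_n$ ranges over estimators based on $n$ independent draws from $p_G$.

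No rate of convergence is claimed. For comparison, when $d=1$ the density $p_G$ can be estimated at a nearly parametric rate on both sides of the threshold (Ghosal and van der Vaart, 2001).

## 3 Proofs

The first two subsections treat uniqueness and non-uniqueness for signed univariate series. The third deduces the results of Section 2.

Let $g_s$ be the centered Gaussian pdf on $\mathbb R$ with variance $s$, let $P_s$ be convolution with $g_s$, and let $\lambda$ be Lebesgue measure. A *null series* is a sequence $(c_i,\mu_i,s_i)_{i=1}^\infty$ with real $c_i,\mu_i$ and $s_i>0$ such that

$$\sum_i|c_i|\le1\quad\text{and}\quad\sum_i c_i\,g_{s_i}(\cdot-\mu_i)=0\ \text{ in }L^1.$$

It is *trivial* if $\sum_i c_i\delta_{(\mu_i,s_i)}$ is the zero measure. Its tails are $T_k\triangleq\sum_{i>k}|c_i|$.

### 3.1 Towards a Proof of Uniqueness

Fix a null series. It may be assumed that $s_i\le1$ for all $i$. Indeed,

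$$e^{-x^2/2}g_s(x-\mu)=\frac{e^{-\mu^2/(2+2s)}}{\sqrt{1+s}}\;g_{s/(1+s)}\Big(x-\frac{\mu}{1+s}\Big),$$

so multiplying by $e^{-x^2/2}$ gives a null series with variances below one and with no larger $|c_i|$ or $|\mu_i|$. The change of parameters is injective, so nontriviality is preserved.

Regard the $i$th term as a heat source of strength $c_i$, placed at $\mu_i$ at time $t_i\triangleq-s_i$. Call $t\in\mathbb R$ *regular* if it differs from every $t_i$. For regular $t$ define

$$u_t\triangleq\sum_{i:\,t_i<t}c_i\,g_{t-t_i}(\cdot-\mu_i).$$

The series converges absolutely almost everywhere, and $u_t(x)$ is jointly measurable. For regular $t<t'$,

$$u_{t'}=P_{t'-t}u_t+\sum_{i:\,t<t_i<t'}c_i\,g_{t'-t_i}(\cdot-\mu_i).\tag{4}$$

Since the series is null, $u_t=0$ for $t\ge0$.

The plan is as follows. With bounded means, every $u_t$ vanishes outside a fixed interval. At precision $e^{-N}$, heat spreads a distance $\sqrt{N\Delta}$ in time $\Delta$, and $N$ sources cannot stop it. If only $k$ sources matter at this precision, a typical time window of length $\Delta\approx N/k$ contains at most $N$ of them, so the heat advances by about $N/\sqrt k$. Condition (3) says that these advances have an infinite sum over geometrically increasing $N$.

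**Lemma 6** If the series is nontrivial, there are a bounded interval $J$ of positive length, $A\ge1$, and $\varepsilon_0>0$ such that, for all regular $t\in J$,

$$\lambda\{x\in[-A,A]:|u_t(x)|>\varepsilon_0\}\ge\varepsilon_0.$$

**Proof of Lemma 6** Suppose that $u_t=0$ for all regular $t$, and fix $\tau\in\mathbb R$. Take Fourier transforms in (4) and let $t\uparrow\tau$ and $t'\downarrow\tau$. Dominated convergence gives $\sum_{t_i=\tau}c_ie^{\mathrm i\mu_i\xi}=0$ for all $\xi$, so $\sum_{t_i=\tau}c_i\delta_{\mu_i}=0$. As $\tau$ was arbitrary, the series is trivial.

Hence $u_t\ne0$ for some regular $t$. By (4), $u_{t'}\to u_t$ in $L^1$ as regular $t'\downarrow t$, and the lemma follows. ∎

**Lemma 7** Suppose that $M(y)\triangleq\sum_i|c_i|e^{|\mu_i|y}$ is finite for all $y\ge0$. Then, for regular $t$, $\sigma>0$, and $y\ge0$,

$$|P_\sigma u_t(x)|\le\sigma^{-1/2}M(y)\,e^{\sigma y^2/2-|x|y}.\tag{5}$$

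If $|\mu_i|\le R$ for all $i$, then $u_t$ vanishes almost everywhere outside $[-R,R]$.

**Proof of Lemma 7** The series $\sum_i c_ie^{\mathrm i\mu_iz+t_iz^2/2}$ converges locally uniformly on $\mathbb C$. It vanishes on $\mathbb R$, so it vanishes identically. The Fourier transform of $u_t$ therefore extends to an entire function with two representations,

$$F(z)=\sum_{t_i<t}c_ie^{\mathrm i\mu_iz-(t-t_i)z^2/2}=-\sum_{t_i>t}c_ie^{\mathrm i\mu_iz+(t_i-t)z^2/2}.$$

Use the first when $\operatorname{Re}z^2\ge0$ and the second otherwise. This gives $|F(z)|\le M(|\operatorname{Im}z|)$ on all of $\mathbb C$.

Inequality (5) follows by moving the contour in $P_\sigma u_t(x)=\frac1{2\pi}\int F(z)e^{-\sigma z^2/2-\mathrm izx}dz$ to the line $\operatorname{Im}z=-y\operatorname{sign}x$. For bounded means $|F(z)|\le e^{R|\operatorname{Im}z|}$, and the Paley–Wiener–Schwartz theorem gives the support. ∎

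The next three lemmas show that a few sources cannot stop heat from spreading. Say that a signed measure on $\mathbb R$ has *at most $z$ sign changes* if $\mathbb R$ can be partitioned into at most $z+1$ intervals, single points allowed, on each of which the measure is non-negative or non-positive. Functions are identified with measures. A continuous function with at most $z$ sign changes cannot have strictly alternating signs at $z+2$ increasing points.

**Lemma 8** Consider a measure that is a polynomially bounded function plus finitely many point masses. Adding a point mass increases its number of sign changes by at most two. Multiplying it by a bounded non-negative function, or applying $P_s$, does not increase that number.

**Proof of Lemma 8** The first two claims are immediate. For the third, write a nonzero measure as $\nu=\sum_{a=0}^z\pm\nu_a$, where the $\nu_a$ are nonzero non-negative measures on disjoint, increasingly ordered intervals. For $x_0<\cdots<x_z$, total positivity of the Gaussian kernel gives

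$$\det\big[P_s\nu_a(x_b)\big]=\int\det\big[g_s(x_b-y_a)\big]\prod_a d\nu_a(y_a)>0.$$

Thus the continuous function $P_s\nu$ has at most $z$ zeros. ∎

**Lemma 9** There is an absolute constant $C_0$ with the following property. Let $N\in\mathbb N$ and $0<\eta\le1$, and let $E\subset[-1,1]$ have measure at least $\eta$. Let $Y\subset[-1,1]$ be a nonempty subset of a translate of $\frac1{16N}\mathbb Z$, and let $|b_y|\le1$ for $y\in Y$. Then there is a function $\psi$, vanishing off $E$, such that

$$P_{1/N}\psi(y)=b_y\ \text{ for all }y\in Y,\qquad\|\psi\|_\infty\le(2/\eta)^{C_0N}.$$

**Proof of Lemma 9** Let $f=\sum_{y\in Y}a_y\,g_{1/N}(\cdot-y)$ and $y_0=\min Y$. Then

$$f(x)=\sqrt{\tfrac N{2\pi}}\;e^{-Nx^2/2+Nxy_0}\,q(e^{x/16}),$$

where $q$ is a polynomial of degree at most $32N$ with coefficients $a_ye^{-Ny^2/2}$.

By Markov's inequality, $|f|\le2\|f\|_{L^1(E)}/\eta$ on a subset of $E$ of measure at least $\eta/2$. The image of this subset under $x\mapsto e^{x/16}$ lies in $[0,2]$ and has measure at least $\eta/64$. The Remez inequality gives

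$$\sup_{[0,2]}|q|\le(512/\eta)^{32N}\sqrt{2\pi}\,e^{3N/2}\cdot2\|f\|_{L^1(E)}/\eta.$$

The absolute coefficients of a polynomial of degree at most $D$ sum to at most $3\cdot5^D$ times its supremum on $[0,2]$. To see this, expand it in Chebyshev polynomials of $z-1$. Each expansion coefficient is at most twice the supremum, and by the three-term recurrence the $m$th Chebyshev polynomial has absolute coefficient sum at most $5^m$.

Combining these bounds, $\sum_y|a_y|\le(2/\eta)^{C_0N}\|f\|_{L^1(E)}$ for an absolute $C_0$. So $f\mapsto\sum_ya_yb_y$ is a well-defined functional of norm at most $(2/\eta)^{C_0N}$ on a subspace of $L^1(E)$. By the Hahn–Banach theorem it is integration against some $\psi\in L^\infty(E)$ with the same bound. ∎

The following lemma is the central step.

**Lemma 10** There is an absolute constant $\Lambda_0\ge6$ such that for every $\Lambda\ge\Lambda_0$ there is $B\ge5$ with the following property. Let $N\in\mathbb N$, $e^{-N}\le h\le e^N$, $\Delta=h^2/N$, and $I=[x_0-h,x_0+h]$. Let $t$ and $t+\Delta$ be regular, and let $T_k\le e^{-BN}$. Suppose that

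1. at most $N$ indices $i\le k$ satisfy both $|\mu_i-x_0|\le Bh$ and $|t_i-t|\le B\Delta$;
2. $|u_t|>e^{-N}$ on a subset of $I$ of measure at least $h/\Lambda$.

Then $\lambda\{x\in I:|u_{t+\Delta}(x)|\le e^{-\Lambda N}\}\le h/2$.

**Proof of Lemma 10** Suppose that the conclusion fails. Replace $u_\tau(x)$ by $h\,u_{t+h^2\tau}(x_0+hx)$, which is a series of the same form with the same coefficients. Now $t=0$, $\Delta=1/N$, and $I=[-1,1]$. Moreover, $|u_0|>e^{-2N}$ on a subset of $I$ of measure at least $1/\Lambda$, and $|u_\Delta|\le e^{-(\Lambda-1)N}$ on a subset of measure at least $1/2$.

**Step 1: reduction to a finite model.** Divide the sources with $t_i<\Delta$ into three groups. The *old* sources have $t_i<-B\Delta$. The *near* sources are those counted in hypothesis 1.

Each remaining source either has $i>k$, or has $|\mu_i|>B$ and variance at most $(B+1)/N$ up to time $\Delta$. At each of the times $0$ and $\Delta$, these sources contribute an $L^1(I)$ norm of at most

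$$e^{-BN}+\exp\Big(-\frac{(B-1)^2N}{2(B+1)}\Big)\le2e^{-BN/4}.$$

Let $f$ be the contribution of the old sources to $u_0$. A standard normal variable $Z$ satisfies $\mathbb E|Z|^N\le N^{N/2}$, so Fourier inversion gives $\|g_s^{(N)}\|_\infty\le s^{-(N+1)/2}N^{N/2}$. Every variance in $f$ is at least $B/N$. Therefore $\|f^{(N)}\|_\infty\le\sqrt N(N/\sqrt B)^N$, and the Taylor polynomial $Q$ of $f$ at zero of degree $N-1$ satisfies

$$|f(x)-Q(x)|\le\sqrt N\big(e|x|/\sqrt B\big)^N\quad\text{for all }x\in\mathbb R.$$

Since $\mathbb E|x+Z/\sqrt N|^N\le2^N$ for $x\in I$, both $|f-Q|$ and $|P_\Delta(f-Q)|$ are at most $(12/\sqrt B)^N$ on $I$.

For real $\tau$ put $Q_\tau=\sum_m(\tau/2)^mQ^{(2m)}/m!$. This is a polynomial of degree at most $N-1$, and $P_sQ_\tau=Q_{\tau+s}$. Define

$$v_\tau=Q_\tau+\sum_{i\text{ near},\ t_i<\tau}c_i\,g_{\tau-t_i}(\cdot-\mu_i).$$

Choose $B\ge5$ with $2e^{-B/4}+24/\sqrt B\le e^{-2\Lambda}$. Then $\|u_\tau-v_\tau\|_{L^1(I)}\le e^{-2\Lambda N}$ for $\tau\in\{0,\Delta\}$. At each of these times, $|u_\tau-v_\tau|\le e^{-\Lambda N}$ on $I$ outside a set of measure at most $e^{-\Lambda}\le1/(2\Lambda)$. With $\delta=e^{-(\Lambda-2)N}$, it follows that the sets

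$$E=\{x\in I:|v_0(x)|\ge e^{-3N}\},\qquad E'=\{x\in I:|v_\Delta(x)|<\delta\}$$

have measure at least $1/(2\Lambda)$ and $1/4$, respectively.

**Step 2: creating oscillation.** Averaging over translates shows that some translate of $\frac1{16N}\mathbb Z$ has at least $4N$ points in $E'$. Call them $y_1<\cdots<y_{4N}$. Lemma 9 gives $\psi$, vanishing off $E$, with

$$P_\Delta\psi(y_l)=(-1)^l\delta,\qquad\|\psi\|_\infty\le\delta(4\Lambda)^{C_0N}.$$

Choose $\Lambda_0$ so that $\Lambda-5\ge C_0\log(4\Lambda)$ for all $\Lambda\ge\Lambda_0$. Then $\|\psi\|_\infty\le e^{-3N}$. Consequently $v_0+\psi$ is $v_0$ times a function with values in $[0,2]$.

**Step 3: counting sign changes.** Start from $Q_{-B\Delta}$ at time $-B\Delta$ and run the heat flow. Add each near source at its own time, and add $\psi$ at time $0$. At time $\Delta$ the result is the continuous function $v_\Delta+P_\Delta\psi$. By Lemma 8 it has at most $(N-1)+2N=3N-1$ sign changes. It also has strictly alternating signs at the $4N\ge3N+1$ points $y_l$, which is a contradiction. ∎

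The next lemma rewrites (3) as a sum over levels of precision.

**Lemma 11** Let $(T_k)_{k=1}^\infty$ be any non-increasing sequence in $[0,1]$ with limit zero. For $\Lambda\ge2$ and $B>0$ let

$$k_j\triangleq\min\{k\ge1:T_k\le e^{-B\Lambda^j}\},\qquad j\in\mathbb N.\tag{6}$$

Then $\sum_kk^{-3/2}\log(1/T_k)$ is finite if and only if $\sum_j\Lambda^j/\sqrt{k_j}$ is finite.

**Proof of Lemma 11** Let $\omega_k=\log(1/T_k)$ and $S_k=\sum_{j:\,k_j\le k}\Lambda^j$. Since $k_j\le k$ exactly when $B\Lambda^j\le\omega_k$, one has $S_k\le2\omega_k/B$ and $\omega_k\le B\Lambda(S_k+1)$. Finally,

$$\sum_kk^{-3/2}S_k=\sum_j\Lambda^j\sum_{k\ge k_j}k^{-3/2},$$

and the inner sum lies between $2/\sqrt{k_j}$ and $3/\sqrt{k_j}$. ∎

Uniqueness for bounded means can now be proven. Sources may crowd together at particular times, so the proof tracks an area in space-time.

**Proposition 12** A null series with bounded means and $\sum_kk^{-3/2}\log(1/T_k)=\infty$ is trivial.

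**Proof of Proposition 12** Suppose that the series is nontrivial and $|\mu_i|\le R$. Take $J$ and $\varepsilon_0$ from Lemma 6. Fix an integer $\Lambda\ge\max(\Lambda_0,(2R+2)/\varepsilon_0)$, take $B$ from Lemma 10, and define $k_j$ by (6). Put

$$N_j=\Lambda^j,\qquad h_j=\min\big(1,\kappa N_j/\sqrt{k_j}\big),$$

where $\kappa>0$ satisfies $12B^2\kappa^2=\lambda(J)/4$. By Lemma 11, $\sum_jh_j=\infty$. The sets

$$E_j=\{(x,t):t\in J\text{ is regular},\ |u_t(x)|>e^{-N_j}\}$$

increase with $j$, and by Lemma 7 their areas are at most $2R\lambda(J)$. It will be shown that

$$\lambda(E_{j+1}\setminus E_j)\ge h_j\lambda(J)/8\tag{7}$$

for all large $j$ with $h_j\ge e^{-N_j}$. The other $h_j$ have a finite sum, so (7) gives a contradiction.

Fix such a $j$, drop it from $N_j,h_j,k_j$, and let $\Delta=h^2/N$. Divide $\mathbb R$ into cells $[lh,(l+1)h)$ for $l\in\mathbb Z$. Call a cell *active* at a regular time $t\in J$ if $|u_t|>e^{-N}$ on a subset of it of measure at least $h/\Lambda$. Let $a(t)$ be the number of active cells. At most $(2R+2)/h$ cells meet $[-R,R]$, so once $e^{-N}\le\varepsilon_0$, Lemmas 6 and 7 give

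$$1\le a(t)\le(2R+2)/h.$$

Call a cell with right endpoint $x_0$ *crowded* at time $t$ if hypothesis 1 of Lemma 10 fails at $(x_0,t)$. Let $b(t)$ be the number of crowded cells. Each index $i\le k$ is counted for at most $2B+1$ cells, and only during a time interval of length $2B\Delta$. Hence

$$\int b(t)\,dt\le\frac{(2B+1)\,2B\Delta k}{N}\le6B^2\kappa^2.$$

Let $t$ and $t+\Delta$ be regular times in $J$. Mark each cell that is active and not crowded at time $t$, together with its right neighbor. At least $a(t)+1-2b(t)$ cells are marked. Indeed, if some active cell is not crowded, at least $a(t)-b(t)+1$ cells are marked. Otherwise $b(t)\ge a(t)\ge1$ and the claimed bound is non-positive.

By Lemma 10, $|u_{t+\Delta}|>e^{-N_{j+1}}$ on at least half of each marked cell. If a marked cell is not active at time $t+\Delta$, it therefore contributes at least $h/2-h/\Lambda\ge h/4$ to the slice of $E_{j+1}\setminus E_j$ at that time. So this slice has measure at least

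$$\frac h4\big(1+a(t)-a(t+\Delta)-2b(t)\big).$$

Integrate over the $t$ for which $t$ and $t+\Delta$ lie in $J$. The integral of $a(t)-a(t+\Delta)$ cancels except at the two ends of $J$, so it is at least $-\Delta(2R+2)/h\ge-(2R+2)/N$. Since $\Delta\le1/N$,

$$\lambda(E_{j+1}\setminus E_j)\ge\frac h4\Big(\lambda(J)-\frac{2R+3}N-12B^2\kappa^2\Big).$$

For large $j$ this implies (7). ∎

For unbounded means, Lemma 10 is applied to growing intervals.

**Proposition 13** A null series with $T_k=O(e^{-ck^\gamma})$ for some $c>0$ is trivial in each of the following cases:

(a) $\gamma>1$;

(b) $|\mu_i|=O(i^\beta)$ with $\beta\ge0$ and $\frac12+\beta<\gamma\le1$.

**Proof of Proposition 13** Suppose that the series is nontrivial. Take $J,A,\varepsilon_0$ from Lemma 6, an integer $\Lambda\ge\max(\Lambda_0,A/\varepsilon_0)$, and $B$ from Lemma 10. Let $N_j=\Lambda^j$. The numbers (6) satisfy $k_j=O(N_j^{1/\gamma})$.

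In case (a) let $\alpha=1$. In case (b) choose $\alpha$ with $\beta/\gamma<\alpha<1-1/(2\gamma)$. For a large $j_0$ and $j\ge j_0$, define

$$h_j=\min(A\Lambda^{j-j_0},N_j^\alpha),\qquad\Delta_j=h_j^2/N_j,\qquad\tau_{j+1}=\tau_j+\Delta_j.$$

Then $h_{j_0}=A$, $1\le h_j\le N_j$, and $h_j\le h_{j+1}\le\Lambda h_j$.

Choose $\tau_{j_0}$ uniformly at random in $J$. Almost surely all $\tau_j$ and $\tau_j-N_j^{-3}$ are regular. Consider the following events for $j\ge j_0$.

- More than $N_j$ indices $i\le k_j$ have $|t_i-\tau_j|\le B\Delta_j$. In case (a) this is impossible for large $j$. In case (b) Markov's inequality bounds its probability by $O(k_j\Delta_j/N_j)=O(N_j^{2\alpha-2+1/\gamma})$.
- Some $i\le k_j$ has $|t_i-\tau_j|\le N_j^{-3}$. This has probability $O(N_j^{-1})$.

These bounds are summable and their constants do not depend on $j_0$. For $j_0$ large, a starting time can thus be fixed for which none of the events occurs.

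Apply Lemma 10 successively on $[-h_j,h_j]$ at the times $\tau_j$. Lemma 6 supplies hypothesis 2 for $j=j_0$. Each conclusion supplies it for the next step, because $3h_j/2\ge h_{j+1}/\Lambda$. Therefore

$$\lambda\{|x|\le h_{j-1}:|u_{\tau_j}(x)|\le e^{-N_j}\}\le h_{j-1}/2\quad\text{for all }j>j_0.\tag{8}$$

In case (a), $\Delta_j\to\infty$. Eventually $\tau_j\ge0$ and $u_{\tau_j}=0$, contradicting (8).

In case (b), $h_j=N_j^\alpha$ for large $j$. Young's inequality gives $\log M(y)\le Cy^{\gamma/(\gamma-\beta)}$ for $y\ge1$ and some constant $C$. Use (5) with $\sigma=N_j^{-3}$ and $y=N_j^{1-\beta/\gamma}$. For $|x|\ge h_{j-1}/2$ and large $j$,

$$|P_\sigma u_{\tau_j-\sigma}(x)|\le\exp\Big(O(N_j)-\tfrac12\Lambda^{-\alpha}N_j^{1+\alpha-\beta/\gamma}\Big)\le\tfrac12e^{-N_j}.$$

By (4), $\|u_{\tau_j}-P_\sigma u_{\tau_j-\sigma}\|_1\le T_{k_j}\le e^{-N_j}$. So $|u_{\tau_j}|\le e^{-N_j}$ on $\{h_{j-1}/2\le|x|\le h_{j-1}\}$ outside a set of measure at most $2$. This contradicts (8) once $h_{j-1}>4$. ∎

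### 3.2 Towards a Proof of Non-uniqueness

Let $\mathcal H$ be the space of real polynomials $f(\mu,s)$ satisfying $\partial_sf=\frac12\partial_\mu^2f$. Every moment of $g_s(\cdot-\mu)$ is such a polynomial, so the aim is to construct a discrete signed measure that annihilates $\mathcal H$. Below, $\|\nu\|$ denotes total variation.

**Lemma 14** Let $h_j>0$ satisfy $\sum_j2^{-j}h_j^2<\infty$, and let $a_j=1+\sum_{l<j}h_l$. There are a constant $C$ and signed measures $\nu_j$, $j\in\mathbb N$, such that

1. $\nu_j$ is supported on at most $C(2^j+4^j/h_j^2+2^ja_j/h_j)$ points of $[-a_j,a_j]\times[-C,C]$, none of which is $(0,0)$;
2. $\|\nu_j\|\le Ce^{-4\cdot2^j}$;
3. $f(0,0)=\sum_j\int f\,d\nu_j$ for every $f\in\mathcal H$.

**Proof of Lemma 14** Let $b_j=1+\sum_{l<j}2^{-l}h_l^2$, which is a bounded sequence. Let $D_j=[-a_j,a_j]\times[-b_j,1]$, and let $\Gamma_j$ be the union of its bottom and its two vertical sides. By the maximum principle, every $f\in\mathcal H$ satisfies

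$$\|f\|_j\triangleq\sup_{D_j}|f|=\sup_{\Gamma_j}|f|.$$

By the Hahn–Banach and Riesz theorems, a functional on $\mathcal H$ that is bounded for $\|\cdot\|_j$ is therefore represented by a signed measure on $\Gamma_j$ of the same norm.

Fix $j$ and write $N=2^j$ and $h=h_j$. For $m\ge N$, apply the interior gradient estimate of Appendix B $m$ times with radius $h/m$. This uses a horizontal margin of $h$ and a vertical margin of $h^2/m\le h^2/N$, so

$$\|\partial_\mu^mf\|_j\le(C_1m/h)^m\|f\|_{j+1}.$$

Taking $m=N$ and $m=2N$ gives

$$\|\partial_\mu^Nf\|_j\le(C_1N/h)^N\|f\|_{j+1},\qquad\|\partial_s^Nf\|_j\le(2C_1^2N^2/h^2)^N\|f\|_{j+1}.$$

On each of the three segments of $\Gamma_j$, place at least $N$ equally spaced nodes, including the endpoints. Let the spacing $\delta$ be at most $e^{-5}h/(C_1N)$ on the bottom and at most $e^{-5}h^2/(2C_1^2N^2)$ on the sides. The number of nodes needed satisfies the bound in claim 1.

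At each point of a segment, approximate $f$ by Lagrange interpolation on the first block of $N$ consecutive nodes whose span contains the point. The $l$th nearest of these nodes is within distance $l\delta$. Hence the error is at most $\delta^N$ times the bound on the $N$th derivative along the segment, and so at most $e^{-5N}\|f\|_{j+1}$. For the same reason, the absolute interpolation coefficients sum to at most

$$\sum_{l=0}^{N-1}\frac{N!}{l!\,(N-1-l)!}=N2^{N-1}\le e^N.$$

Now let $\rho_1$ be a measure on $\Gamma_1$ representing $f\mapsto f(0,0)$, with $\|\rho_1\|\le1$. Given $\rho_j$ on $\Gamma_j$, integrate the interpolation formula against it. This produces a measure $\nu_j$ on the nodes with

$$\|\nu_j\|\le e^{2^j}\|\rho_j\|,\qquad\Big|\int f\,d(\rho_j-\nu_j)\Big|\le e^{-5\cdot2^j}\|\rho_j\|\,\|f\|_{j+1}\quad\text{for }f\in\mathcal H.$$

Represent the functional $\rho_j-\nu_j$ by a measure $\rho_{j+1}$ on $\Gamma_{j+1}$ with $\|\rho_{j+1}\|\le e^{-5\cdot2^j}\|\rho_j\|$.

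By induction $\|\rho_j\|\le e^{10-5\cdot2^j}$, which proves claim 2. Since $a_j=O(2^{j/2})$, the norms $\|f\|_j$ of a fixed polynomial grow at most geometrically. Thus $\int f\,d\rho_j\to0$, and claim 3 follows by telescoping. ∎

**Proposition 15** Suppose that one of the following holds:

(a) $W$ fails (3) and $R_i=R\in(0,\infty)$;

(b) $W_k=e^{-k^\gamma}$ and $R_i=i^\beta$, with $0<\beta<\infty$ and $0<\gamma<\frac12+\min(\beta,\frac12)$.

Then there is a nontrivial null series with $T_{k-1}\le W_k$ for all $k\ge1$ and $|\mu_i|\le R_i$ for all $i$. In case (a) its parameters can be placed in any neighborhood of $(0,1)$.

**Proof of Proposition 15** Given $(h_j)$ as in Lemma 14, list the terms of $\delta_{(0,0)}-\sum_j\nu_j$ in order of increasing $j$. This measure is nonzero because it has mass one at the origin.

Move it by $(\mu,s)\mapsto(\varepsilon\mu,1+\varepsilon^2s)$, with $\varepsilon>0$ small enough that all variances are positive. Composition with this map preserves $\mathcal H$, so every moment of the resulting signed Gaussian mixture is zero. Its Fourier transform is entire, by claim 2 and $a_j=O(2^{j/2})$. The mixture is therefore zero.

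Both $\varepsilon$ and the coefficients may be scaled down, and $W_k>0$ for all $k$ in both cases. It thus suffices to choose $(h_j)$ so that $T_{k-1}=O(W_k)$ and $|\mu_i|=O(R_i)$.

**Case (a).** Define $k_j$ by (6) for the sequence $W$, with $\Lambda=2$ and $B=1$. By Lemma 11, $r_j=2^j/\sqrt{k_j}$ is summable. Choose a summable positive sequence $(\tilde r_j)$ with $\tilde r_j/r_j\to\infty$, and let

$$h_l=\sum_{j\ge l}2^{-(j-l)/2}\,\tilde r_j.$$

Then $\sum_lh_l<\infty$, so $(h_l)$ and $(a_l)$ are bounded. In particular all parameters approach $(0,1)$ uniformly as $\varepsilon\to0$.

For $l\le j$, the number of atoms of $\nu_l$ is $O(4^l/h_l^2)=O(2^{l+j}/\tilde r_j^2)$. So $\nu_1,\ldots,\nu_j$ together have $O(4^j/\tilde r_j^2)=o(k_j)$ atoms. Given a large $k$, take $j$ with $k_j\le k<k_{j+1}$. All of these atoms occur among the first $k-1$ terms, and $W_k>e^{-2^{j+1}}$. Hence

$$T_{k-1}\le\sum_{l>j}\|\nu_l\|=O\big(e^{-4\cdot2^{j+1}}\big)=O(W_k).$$

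**Case (b).** Choose $\gamma'$ with $\max(\gamma,\frac12)<\gamma'<\frac12+\min(\beta,\frac12)$, and let $h_j=2^{j(1-1/(2\gamma'))}$. Since $\gamma'<1$, Lemma 14 applies. Here $a_j=O(h_j)$, and $\nu_j$ has $O(2^{j/\gamma'})$ atoms.

Pad $\nu_j$ with terms of coefficient zero and mean zero so that it has exactly $\lceil C'2^{j/\gamma'}\rceil$ terms, for a suitable constant $C'$. Every index $i$ belonging to $\nu_j$ is then of order $2^{j/\gamma'}$. Thus $|\mu_i|=O(i^{\gamma'-1/2})=O(i^\beta)$, and $T_{k-1}=O(e^{-ck^{\gamma'}})=O(W_k)$ for some $c>0$. ∎

### 3.3 Proofs of the Main Results

**Proof of Theorems 2 and 4** Suppose that $G=\sum_iw_i\delta_{\theta_i}$ and $G'=\sum_iw_i'\delta_{\theta_i'}$ belong to $\mathfrak G_d(W,R)$ and that $p_G=p_{G'}$. For almost every unit vector $v$, the map $(\mu,\Sigma)\mapsto(v^\top\mu,v^\top\Sigma v)$ is injective on the countable set of parameters involved. Project onto such a $v$, and interleave the two mixtures with coefficients $c_{2i-1}=w_i/2$ and $c_{2i}=-w_i'/2$.

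The result is a null series with $T_{2k}\le W_k$ and $|\mu_i|\le R_i$, which is trivial only if $G=G'$. For constant finite $R$ and under (3), Proposition 12 shows that it is trivial. Under the first hypothesis of Theorem 4, either $\gamma>1$ or $\frac12+\beta<\gamma\le1$, so Proposition 13 shows the same.

For the converses, take the series from Proposition 15 and let $c_i^\pm=\max(\pm c_i,0)$. Integrating the series gives $\sum_ic_i=0$. Therefore

$$G_\pm=\Big(1-\frac{T_0}2\Big)\delta_{(0,1)}+\sum_ic_i^\pm\,\delta_{(\mu_i,s_i)}$$

are distinct probability measures with the same pdf. Their weight after the first $k$ terms is at most $T_{k-1}\le W_k$, so both lie in $\mathfrak G_1(W,R)$. For $d>1$, give every component standard normal marginals in the remaining coordinates. In Theorem 4, the case $\beta=0$ follows from Theorem 2, and $\beta=\infty$ follows from $\beta=1$. ∎

**Proof of Theorem 3** Take two representations, and write $q_i$ and $q_i'$ for the products of their last $d-1$ marginals. Integrating those coordinates over a Borel set $S$ gives

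$$\sum_iw_i\Big(\int_Sq_i\Big)\varphi_{\theta_i}=\sum_iw_i'\Big(\int_Sq_i'\Big)\varphi_{\theta_i'}.$$

Interleaving as above gives a null series with bounded means and $T_{2k}\le W_k$, which is trivial by Proposition 12. Taking $S=\mathbb R^{d-1}$ matches the parameters of positive weight and their weights. Letting $S$ vary then matches each $q_i$ with its counterpart, and hence matches their marginals.

If (3) fails, use $G_\pm$ from the previous proof, with repeated parameters merged into their first occurrence. Merging does not increase the tails. ∎

**Proof of Corollary 5** If (3) fails, Theorem 2 gives distinct $G_\pm\in\mathfrak G$ that generate the same data. Every estimator has risk at least $d_{\mathrm W}(G_+,G_-)/2$ at one of them.

Now assume (3). Every sequence in $\mathfrak G$ has a subsequence along which each weight and each parameter converges. By (2) no mass is lost in the limit, so $\mathfrak G$ is compact for $d_{\mathrm W}$. Let $F_G$ be the distribution function of $p_G$. The map $G\mapsto F_G$ is continuous in the supremum norm, and it is injective by Theorem 2. Its inverse is therefore uniformly continuous.

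Let $F_n$ be the empirical distribution function. From a fixed dense sequence in $\mathfrak G$, let $\hat G_n$ be the first element whose distance to $F_n$ is within $1/n$ of the infimum over $\mathfrak G$. Then

$$\|F_{\hat G_n}-F_G\|_\infty\le2\|F_n-F_G\|_\infty+1/n.$$

The right side tends to zero in probability, uniformly in $G$. Uniform continuity and the boundedness of $K$ finish the proof. ∎

## References

E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

A. Borichev, F. Nazarov, and M. Sodin. Lower bounds for quasianalytic functions, II. The Bernstein quasianalytic functions. *Mathematica Scandinavica*, 95, 2004.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

J. Chhor, O. Klopp, and A. B. Tsybakov. Generalized multi-view model: Adaptive density estimation under low-rank constraints. arXiv:2404.17209, 2024.

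L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

L. C. Evans. *Partial Differential Equations*. Second edition, AMS, 2010.

S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 29, 2001.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

A. T. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC*, 2010.

S. Karlin. *Total Positivity, Volume I*. Stanford University Press, 1968.

D. Le, N. Bariletto, A. Rinaldo, and N. Ho. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597, 2026.

A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

N. N. Nguyen and X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.

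T. Nguyen, D. Le, N. Bariletto, and N. Ho. Local latent recovery in infinite Gaussian mixtures: Sharp near-polynomial rates. arXiv:2612.13478, 2026.

R. V. Sibilev. A uniqueness theorem for Wolff–Denjoy series. *Algebra i Analiz*, 7(1):170–199, 1995.

L. Song, A. Anandkumar, B. Dai, and B. Xie. Nonparametric estimation of multi-view latent variable models. *ICML*, 2014.

H. Teicher. On the mixture of distributions. *Annals of Mathematical Statistics*, 31, 1960.

H. Teicher. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34, 1963.

R. A. Vandermeulen. Sample complexity using infinite multiview models. arXiv:2302.04292, 2023.

R. A. Vandermeulen and A. Ledent. Beyond smoothness: Incorporating low-rank analysis into nonparametric density estimation. *NeurIPS*, 2021.

R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.

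## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\varphi_\theta$, $p_G$ | Gaussian pdf with parameter $\theta$; mixture pdf of $G$ |
| $\mathfrak G_d(W,R)$ | mixing measures with tails at most $W_k$ and means of norm at most $R_i$ |
| $g_s$, $P_s$ | centered univariate Gaussian pdf of variance $s$; convolution with it |
| $T_k$ | tail $\sum_{i>k}\lvert c_i\rvert$ of a null series |
| $t_i$, $u_t$ | source time $-s_i$; sum at time $t$ of all earlier sources |
| $\mathcal H$ | polynomials with $\partial_sf=\frac12\partial_\mu^2f$ |
| $\lambda$ | Lebesgue measure on $\mathbb R$ or $\mathbb R^2$ |

## Appendix B. External Results

**Total positivity** (Karlin, 1968). If $s>0$, $x_0<\cdots<x_z$, and $y_0<\cdots<y_z$, then $\det[g_s(x_b-y_a)]_{a,b=0}^z>0$.

**Remez inequality** (Borwein and Erdélyi, 1995, Section 5.1). If $q$ is a polynomial of degree at most $D$, and $E$ is a subset of positive measure of a bounded interval $I$, then

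$$\sup_I|q|\le\big(4\lambda(I)/\lambda(E)\big)^D\sup_E|q|.$$

**Paley–Wiener–Schwartz theorem** (Hörmander, 1983, Theorem 7.3.1). An entire function with $|F(z)|\le Ce^{R|\operatorname{Im}z|}$ is the Fourier transform of a distribution supported in $[-R,R]$.

**Heat equation estimates** (Evans, 2010, Section 2.3.3). Let $f$ be smooth with $\partial_sf=\frac12\partial_\mu^2f$. On a compact axis-parallel rectangle, $|f|$ attains its maximum on the bottom or on a vertical side. There is also an absolute constant $C_1$ such that, for all $r>0$,

$$|\partial_\mu f(\mu,s)|\le\frac{C_1}r\sup\{|f(\mu',s')|:|\mu'-\mu|\le r,\ s-r^2\le s'\le s\}.$$

**Uniform Glivenko–Cantelli theorem** (Devroye and Lugosi, 2001). For each $d$, the empirical distribution function of $n$ independent draws from $F$ satisfies $\mathbb E\|F_n-F\|_\infty\to0$, uniformly over all distribution functions $F$ on $\mathbb R^d$.
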